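# MINIMAX-OPTIMAL PRIVATE FEDERATED DISTRIBUTIONAL TD LEARNING WITH LINEAR FUNCTION APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Without privacy constraints, a return distribution costs no more samples than its mean. We determine whether this remains true in federated learning when each client's whole dataset must be $\varepsilon$-differentially private against the server. Consider $N$ clients with $n$ transitions each, $d$ features and effective horizon $H$. Put $B=N\varepsilon^2$ and $x=dH/n$. We prove that the minimax squared error for the normalized value function is $(d/B)(x+x^2)$, up to logarithms. The return distribution has the same rate in squared Cramér distance as long as $n\le dH+B/d$. Beyond that point the two problems separate. The value error keeps decreasing with $n$, while for every fixed discount the distributional error stalls at $\min\{d/B,\,d^3/B^2\}$. Our lower bounds allow arbitrary interaction and message length. Our upper bounds are attained by PrivFed-DistTD, in which every client uploads a single bit.

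## 1 INTRODUCTION

Federated reinforcement learning lets agents learn together when their experience is too sensitive to pool. In applications such as healthcare, one also needs the distribution of the return and not only its mean (Bellemare et al., 2017). A central finding of distributional theory is that this extra information is statistically free, both in tabular problems (Rowland et al., 2024) and with linear features (Peng et al., 2025; Jin et al., 2025).

Anonymous (2027) asked whether it is also free in federated learning. They proved a $1/\sqrt T$ rate after $T$ local iterations for FedVR-DistTD, a variance-reduced linear categorical method. Privacy motivates their problem, but their only safeguard is that raw trajectories stay on the clients. The uploaded updates are exact functions of those trajectories. This leaves the motivating question open.

*When the clients' data are provably protected, can a federation learn the return distribution as efficiently as the value function?*

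Three difficulties must be resolved.

(1) A distributional update has one coordinate per feature and atom. Isotropic privacy noise in the Cramér norm therefore multiplies the error by the number of atoms. Another norm may avoid this loss, but the Bellman operator must still contract in it.

(2) A client with fewer than $dH$ transitions cannot evaluate the policy alone. Noisy iterates must pass from client to client, and their noise enlarges the updates that later clients must hide.

(3) A client with abundant data needs little noise only if the server already knows the answer approximately. For a distribution, acquiring this knowledge has its own privacy cost.

Our contributions are as follows.

- We find the minimax rate of private federated TD learning for values. It is sharp up to logarithms in all of $N,n,d,H,\varepsilon$.
- We show that return distributions have the same rate when $n\le dH+N\varepsilon^2/d$. For larger $n$ we find an error floor that is sharp up to logarithms in $N,d,\varepsilon$. No amount of local data or interaction removes it.
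- We propose PrivFed-DistTD, which attains these rates with one private bit per client. It privatizes return moments in a Sobolev norm of order just below $1/2$. In this norm the Bellman operator still contracts, and resolution costs only a logarithm in the Cramér error of the noise.

## 2 Related Work

**Federated and distributional policy evaluation.** Khodadadian et al. (2022) and Mangold et al. (2024) prove linear speedups for federated TD. Millard et al. (2026) and Anonymous (2027) treat federated distributional learning. None of these guarantees differential privacy. We use two known structural ideas. Moments are closed under the Bellman operator (Rowland et al., 2019; see arXiv:2612.18265 for sharp nonprivate rates). The operator also contracts in energy distances (Nguyen-Tang et al., 2021), and our Sobolev norm is one of them.

**Private reinforcement learning.** Balle et al. (2016) study Monte Carlo evaluation with a trusted curator. The recent paper arXiv:2612.08804 proves a lower bound on policy suboptimality in locally private federated offline learning. Both concern expected returns. We know of no earlier minimax rate for either of our problems.

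**Locally private estimation.** Our randomizer is a one-bit form of the mechanism of Duchi et al. (2018). Privatizing functions in a stronger norm goes back to Hall et al. (2013). Liu et al. (2026) obtain the rate $\log^2N/N$ for one distribution function with one observation per user. The closest work is Kent et al. (2024). They show that user-level local privacy creates error floors in mean and density estimation, however much data each user holds. Those problems involve no Bellman equation. We also adapt private recentering (Biswas et al., 2020), Maurey's empirical covering method, and Fisher information bounds (Barnes et al., 2020).

Table 1: Settings of the closest results.

| Work | Target | Data | Privacy |
|---|---|---|---|
| Mangold et al. (2024) | Linear value | Federated | None |
| Jin et al. (2025) | Linear return law | Centralized | None |
| Anonymous (2027) | Linear return law | Federated | None |
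| Liu et al. (2026) | One distribution function | One draw per user | Local |
| Kent et al. (2024) | Mean, density | Many draws per user | User-level local |
| **This paper** | **Linear value and return law** | **Federated** | **User-level local** |

## 3 Preliminaries and Problem Setup

### 3.1 Markov Decision Process and Fixed Policy

A fixed policy induces a Markov reward process with rewards in $[0,1]$ and an invariant law $\mu$. A transition $(S,r,S')$ has $S\sim\mu$, so $S'\sim\mu$ too. Let $\gamma\in[1/2,1)$ and $H=1/(1-\gamma)$.

We normalize the return to $G=H^{-1}\sum_t\gamma^tr_t\in[0,1]$. To recover the usual units, multiply squared value errors by $H^2$ and squared Cramér errors by $H$.

### 3.2 Linear Distributional Representation

Given features $\phi(s)\in\mathbb R^d$, model the distribution function of $G$ by
$$F_\Theta(z\mid s)=z+\phi(s)^\top\Theta(z),\qquad \Theta\in L^2[0,1]^d .$$
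This is the linear categorical class of Peng et al. (2025) and Anonymous (2027) with infinitely many atoms. We write $\|\cdot\|$ for the $L^2$ norm. Every norm is extended to $d$-tuples as a root sum of squares.

Let $b_r(z)=r/H+\gamma z$. Define $M_rf=f\circ b_r^{-1}$, with $f$ extended by zero outside $[0,1]$. Define $\zeta_r(z)=\mathbb P(b_r(U)\le z)-z$, where $U$ is uniform on $[0,1]$. Write $\phi=\phi(S)$ and $\phi'=\phi(S')$. The projected Bellman fixed point $\Theta^\star$ solves
$$\mathbb E\big[\phi\otimes(\zeta_r+M_r\phi'^\top\Theta^\star-\phi^\top\Theta^\star)\big]=0. \tag{3.1}$$
Integrating over $z$ shows that $v^\star=-\int_0^1\Theta^\star$ is the ordinary TD fixed point for centered rewards:
$$\mathbb E\big[\phi\,\big((r-\tfrac12)/H+\gamma\phi'^\top v^\star-\phi^\top v^\star\big)\big]=0. \tag{3.2}$$
We do not assume realizability. The two losses are
$$\mathcal L_{\rm val}(v)=\mathbb E_\mu\big(\phi^\top(v-v^\star)\big)^2,\qquad \mathcal L_{\rm dist}(\Theta)=\mathbb E_\mu\|\phi^\top(\Theta-\Theta^\star)\|^2 .$$
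The second is the stationary-weighted squared Cramér distance. By Cauchy–Schwarz, $\mathcal L_{\rm val}(-\int\Theta)\le\mathcal L_{\rm dist}(\Theta)$.

### 3.3 Federated Problem Setting

**Assumption 1 (Sampling and features).** Each of $N$ clients holds $n$ transitions, and all transitions are i.i.d. We have $d\ge3$ and $\|\phi\|_2\le1$. For a fixed $\chi\ge8$, the unknown matrix $\Sigma=\mathbb E\phi\phi^\top$ satisfies $I/(\chi d)\preceq\Sigma\preceq\chi I/d$.

A protocol may use any finite number of rounds. Each client's messages depend on its dataset $X_i$, its own randomness and earlier messages. The likelihood of the transcript $Y$ thus factorizes as $\prod_iq_i(Y,X_i)$. The estimate is a function of $Y$.

**Definition 1 (Client-level local privacy).** A protocol is $\varepsilon$-private if replacing one client's entire dataset changes the probability of every transcript event by a factor of at most $e^\varepsilon$.

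We take $\varepsilon\in(0,1]$. Let $\mathfrak R_{\rm val}$ and $\mathfrak R_{\rm dist}$ be the minimax expected losses of $\varepsilon$-private protocols under Assumption 1. Throughout,
$$B=N\varepsilon^2,\qquad x=dH/n,\qquad L=\lceil4+\log(NndH)\rceil .$$
Positive constants $c,C,c_1,C_1,\dots$ depend only on $\chi$.

## 4 PrivFed-DistTD

### 4.1 Stochastic TD Direction in a Sobolev Geometry

Put $\beta=1/2-1/L$. Let $\mathcal H$ consist of the $L^2$ functions supported in $[0,1]$ for which
$$\|f\|_\beta^2=\frac1{2\pi}\int_{\mathbb R}|t|^{2\beta}|\hat f(t)|^2\,dt<\infty .$$
For $K\le e^L$, let $\Pi_K$ be the $L^2[0,1]$ projection onto the space $\mathcal V_K$ of polynomials of degree below $K$. Applied to a distribution function, it records the first $K$ moments. Equip $\mathcal V_K$ with the quotient Hilbert norm
$$|w|=\inf\{\|f\|_\beta:\ f\in\mathcal H,\ \Pi_Kf=w\}. \tag{4.1}$$
Write $\bar M_r=\Pi_KM_r$ and $\bar\zeta_r=\Pi_K\zeta_r$. A local TD step on $W\in\mathcal V_K^d$ is
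$$W\leftarrow W+\alpha\,\phi\otimes\delta(W),\qquad \delta(W)=\bar\zeta_r+\bar M_r\phi'^\top W-\phi^\top W. \tag{4.2}$$
Its target is $W^\star=\Pi_K\Theta^\star$. With $C_1$ large, we set
$$p=20L,\qquad \alpha_0=\frac1{20p},\qquad n_0=40\chi dHLp^3,\qquad y=\frac{n_0}n,\qquad \varrho=C_1\sqrt{dL^3}.$$
Thus $y$ is a constant multiple of $L^4x$.

### 4.2 Federated One-Bit Update

The subroutine $\mathrm{Round}(W,A,\rho)$ takes a starting point $W$, a center $A$ and a radius $\rho$. It uses $M$ clients that have not yet participated.

Client $i$ runs (4.2) from $W$ on its $n$ transitions, with $\alpha=\alpha_0\min\{1,y\}$, and obtains $W_i$. It projects $W_i-A$ onto the $|\cdot|$-ball of radius $\rho$, obtaining $w_i$. The server sends it an independent uniform unit vector $Z_i$ of $(\mathcal V_K^d,|\cdot|)$. The client replies with a sign $Y_i$ of conditional mean
$$\frac{\varepsilon|w_i|}{3\rho}\operatorname{sign}\langle Z_i,w_i\rangle .$$
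The subroutine returns
$$A+\frac{3\rho}{\varepsilon\omega M}\sum_iY_iZ_i,$$
where $\omega\ge c/\sqrt{dK}$ is the mean absolute value of one coordinate of $Z_i$.

This output equals $A+M^{-1}\sum_iw_i+g$. Given the past and the local results, rotational symmetry shows that $g$ is centered. Coordinates of a uniform unit vector are sub-Gaussian, so conditionally
$$\langle g,u\rangle\text{ is sub-Gaussian with variance proxy }C\rho^2/(M\varepsilon^2)\quad\text{whenever }|u|=1. \tag{4.3}$$

**Algorithm 1** PrivFed-DistTD

*Relay mode.*

1. Set $R=\lceil y\rceil$, $M=\lfloor N/R\rfloor$ and $K=\lfloor c_1B/(dL^2R^2)\rfloor$, with $c_1$ small. If $K=0$, return $0$.
2. Starting from $W^0=0$, compute $W^{k+1}=\mathrm{Round}(W^k,0,4\varrho)$ for $k<R$.
3. Return $W^R$.

*Recentering mode, for $y<1$.* The inputs are $K$, a number $y'$, and a public finite set $\mathcal N$ within distance $5\varrho\sqrt{y'}$ of every possible $W^\star$.

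1. Set $M=\lfloor N/(L+1)\rfloor$, $\bar\rho=4\varrho\sqrt y+5\varrho\sqrt{y'}$, $\rho_j=2^{-j}\varrho+8\bar\rho$ and $A_0=0$.
2. For $j<L$, let $A_{j+1}$ be the $|\cdot|$-nearest point of $\mathcal N$ to $\mathrm{Round}(0,A_j,\rho_j)$.
3. Return $\mathrm{Round}(0,A_L,\rho_L)$.

In both modes, $\widehat\Theta$ is the $L^2$ projection of the returned point onto $\{\|\Theta\|\le2\sqrt{\chi d}\}$, and $\hat v=-\int\widehat\Theta$.

Each client speaks once, and $(1+\varepsilon/3)/(1-\varepsilon/3)\le e^\varepsilon$. The algorithm is therefore $\varepsilon$-private for all datasets.

## 5 Convergence Analysis

### 5.1 Geometric and Stability Ingredients

Let $\kappa=1-1/(HL)$. The first lemma, proved in Appendix A, explains the choice of norm.

**Lemma 1 (Geometry).**

*(a) For $f\in\mathcal H$ and $j\ge1$, we have $\|f\|^2\le2\|f\|_\beta^2$ and $\|f-\Pi_jf\|\le2j^{-\beta}\|f\|_\beta$. In particular, $\|w\|^2\le2|w|^2$ on $\mathcal V_K$.*

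*(b) We have $\Pi_KM_r=\bar M_r\Pi_K$. The operator $M_r$ is a $\kappa$-contraction in $\|\cdot\|_\beta$, and $\bar M_r$ is a $\kappa$-contraction in both $|\cdot|$ and $\|\cdot\|$. Also $\|\zeta_r\|_\beta\le C\sqrt L/H$.*

*(c) Every $|\cdot|$-orthonormal basis $(u_k)$ of $\mathcal V_K$ satisfies $\sum_k\|u_k\|^2\le CL$.*

Apply (4.3) in a basis that diagonalizes both norms. With Minkowski's inequality and part (c), this gives
$$(\mathbb E|g|^{2p})^{1/p}\le\frac{Cp\,\rho^2dK}{M\varepsilon^2},\qquad \mathbb E\|g\|^2\le\frac{C\rho^2dL}{M\varepsilon^2}. \tag{5.1}$$
The resolution $K$ thus limits stability, but it does not multiply the Cramér error.

The next two lemmas are proved in Appendix B. They need only that $\phi$ and $\phi'$ have the same law, that $\|\phi\|_2\le1$, and that $\Sigma\succeq I/(2\chi d)$.

**Lemma 2 (Fixed point).** *Equation (3.1) has a unique solution, and $\mathbb E\|\phi^\top\Theta^\star\|^2\le4$. With $\delta^\star=\delta(W^\star)$,*
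$$\mathbb E[\phi\otimes\delta^\star]=0,\qquad |W^\star|\le\|\Theta^\star\|_\beta\le\varrho,\qquad |\delta^\star|\le\varrho,\qquad \mathbb E|\delta^\star|^2\le\frac{\varrho^2}{2\chi dHL}.$$

**Lemma 3 (Local stability).** *Run (4.2) with $\alpha\le\alpha_0$ from a fixed starting point, and let $e_t$ be the iterate after $t$ steps minus $W^\star$. Put $\nu=\alpha/(2\chi dHL)$, $a^2=\varrho^2\alpha/\alpha_0$ and $U_t=|e_t|^2+a^2$. Then*
$$\mathbb EU_t^p\le(1-\nu)^tU_0^p+\big(1-(1-\nu)^t\big)(2a^2)^p. \tag{5.2}$$
*Moreover, $\mathbb Ee_t=Q^te_0$ for a linear map $Q$ with $\|Qe\|^2\le(1-\nu)\|e\|^2$.*

### 5.2 Minimax Rates

The following upper bounds are proved in Appendix C.

**Proposition 1 (Relay).** *Relay mode satisfies $\mathbb E\mathcal L_{\rm dist}\le CL^5d(1+y)^2/B$.*

**Proposition 2 (Recentering).** *Let $y<1$ and $B\ge C_2dL^2$, with $C_2$ large. For each loss, a suitable choice of mode and inputs gives*
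$$\mathbb E\mathcal L_{\rm val}\le CL^5\,\frac dB\,y,\qquad \mathbb E\mathcal L_{\rm dist}\le CL^5\,\frac dB\Big(y+\frac{n_0dL^2}B\Big).$$

The following lower bounds are proved in Appendix D.

**Proposition 3 (Statistical limit).** *$\mathfrak R_{\rm val}\ge c\min\{1,\,d(x+x^2)/B\}$.*

**Proposition 4 (Distributional floor).** *If $B\ge d$, then for every $n$,*
$$\mathfrak R_{\rm dist}\ge\frac c{H^3\log^2(BH)}\min\Big\{\frac dB,\frac{d^3}{B^2}\Big\}.$$
*For tabular instances, whose fixed point is the true return law, the same bound holds with $d^2/B^2$ in place of the minimum.*

**Theorem 1 (Minimax rates).** *Suppose Assumption 1 holds and $B\ge C_2dL^2$. Put $\Psi=\min\{1,\,d(x+x^2)/B\}$. Then*
$$c\,\Psi\le\mathfrak R_{\rm val}\le CL^{13}\Psi$$
*and*
$$c\,\Psi+\frac c{H^3\log^2(BH)}\min\Big\{\frac dB,\frac{d^3}{B^2}\Big\}\ \le\ \mathfrak R_{\rm dist}\ \le\ CL^{13}\Big(\Psi+\min\Big\{\frac dB,\frac{Hd^3}{B^2}\Big\}\Big).$$
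*The upper bounds use one uploaded bit per client.*

*Proof.* We have $\mathfrak R_{\rm val}\le\mathfrak R_{\rm dist}\le4$, where the last bound comes from estimating zero. The lower bounds now follow from Propositions 3 and 4. For $y\ge1$, Proposition 1 gives both upper bounds, since $(1+y)^2\le CL^8x^2$. For $y<1$, take the better of Propositions 1 and 2. ∎

**Corollary 1 (When the distribution is free).** *Let $n^\star=dH+B/d$. Under the conditions of Theorem 1, the following hold up to logarithmic factors.*

*(a) If $n\le n^\star$, then $\mathfrak R_{\rm dist}\asymp\mathfrak R_{\rm val}$, uniformly in $N,n,d,H,\varepsilon$.*

*(b) If $n\ge n^\star$ and $\gamma$ is fixed, then $\mathfrak R_{\rm dist}\asymp\min\{d/B,\,d^3/B^2\}\asymp(n/n^\star)\,\mathfrak R_{\rm val}$.*

Both parts follow from $dH/n^\star\asymp\min\{1,Hd^2/B\}$.

**Remark 1.** Fix $\gamma$ and suppose local data are plentiful. Root error $\Delta$ for the value needs only $\widetilde O(d/\varepsilon^2)$ clients. For the distribution it needs $\widetilde\Theta(\varepsilon^{-2}\min\{d/\Delta^2,\,d^{3/2}/\Delta\})$ clients. The dependence on accuracy changes from polylogarithmic to polynomial. This lower bound applies to every $\varepsilon$-private variant of FedVR-DistTD.

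**Remark 2.** The two bounds on the floor differ by up to $H^4$, and we have not determined its horizon dependence. Improving the floor from $d/B$ to $Hd^3/B^2$ uses a search over an exponentially large set. Relay mode needs no search, and it is already optimal up to logarithms for $n\le dH$.

## 6 Conclusion

Under client-level local privacy, a return distribution is as cheap as its mean while each client holds at most $dH+N\varepsilon^2/d$ transitions. For a fixed discount, further local data improve only the value estimate. One bit per client attains both rates. The horizon dependence of the floor, an efficient form of recentering, and Markovian or heterogeneous data are left for future work.

## REFERENCES

Anonymous. Provably variance-reduced federated categorical distributional TD learning with linear function approximation. ICLR submission, 2027.

B. Balle, M. Gomrokchi, and D. Precup. Differentially private policy evaluation. *ICML*, 2016.

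L. P. Barnes, W.-N. Chen, and A. Özgür. Fisher information under local differential privacy. *IEEE JSAIT*, 2020.

M. G. Bellemare, W. Dabney, and R. Munos. A distributional perspective on reinforcement learning. *ICML*, 2017.

S. Biswas, Y. Dong, G. Kamath, and J. Ullman. CoinPress: Practical private mean and covariance estimation. *NeurIPS*, 2020.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

*Distributional reinforcement learning via Bellman-closed statistics.* arXiv:2612.18265, 2026.

J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

*Effective participation under local privacy in federated offline reinforcement learning.* arXiv:2612.08804, 2026.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

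R. Hall, A. Rinaldo, and L. Wasserman. Differential privacy for functions and functional data. *JMLR*, 2013.

K. Jin, Y. Peng, J. Yang, and Z. Zhang. Accelerated distributional temporal difference learning with linear function approximation. arXiv:2511.12688, 2025.

A. Kent, T. B. Berrett, and Y. Yu. Rate optimality and phase transition for user-level local differential privacy. arXiv preprint, 2024.

S. Khodadadian, P. Sharma, G. Joshi, and S. T. Maguluri. Federated reinforcement learning: Linear speedup under Markovian sampling. *ICML*, 2022.

Y. Liu, X. Chang, and Q. Hu. Sharp critical rates for locally private distribution estimation. arXiv:2611.01289, 2026.

P. Mangold et al. SCAFFLSA: Taming heterogeneity in federated linear stochastic approximation and TD learning. *NeurIPS*, 2024.

D. Millard et al. Federated distributional reinforcement learning with distributional critic regularization. arXiv:2603.17820, 2026.

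T. Nguyen-Tang, S. Gupta, and S. Venkatesh. Distributional reinforcement learning via moment matching. *AAAI*, 2021.

Y. Peng, K. Jin, L. Zhang, and Z. Zhang. A finite sample analysis of distributional TD learning with linear function approximation. *NeurIPS*, 2025.

E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 2009.

M. Rowland et al. Statistics and samples in distributional reinforcement learning. *ICML*, 2019.

M. Rowland et al. Near-minimax-optimal distributional reinforcement learning with a generative model. *NeurIPS*, 2024.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proof of Lemma 1

(a) Since $|\hat f(t)|\le\|f\|$, splitting Plancherel's identity at $|t|=1$ gives $\|f\|^2\le\|f\|^2/\pi+\|f\|_\beta^2$. This proves the first claim. It also shows that $\Pi_K$ is continuous on $\mathcal H$. It is onto because $\mathcal H$ is dense in $L^2[0,1]$, so (4.1) is well defined.

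Split $f=f_{\rm lo}+f_{\rm hi}$ at frequency $j$. Then $\|f_{\rm hi}\|\le j^{-\beta}\|f\|_\beta$ and $\|f_{\rm lo}'\|\le j^{1-\beta}\|f\|_\beta$. If a smooth $h$ has orthonormal Legendre coefficients $h_k$ on $[0,1]$, then
$$\int_0^1z(1-z)h'(z)^2\,dz=\sum_kk(k+1)h_k^2 .$$
Hence $\|h-\Pi_jh\|\le\|h'\|/(2j)$. Taking $h=f_{\rm lo}$ proves the second claim.

(b) For a polynomial $u$, we have $\int(M_rf)u=\gamma\int f\,(u\circ b_r)$, and $u\circ b_r$ has the same degree as $u$. So $M_r$ preserves $\ker\Pi_K$, which gives the identity.

By scaling, $\|M_rf\|=\sqrt\gamma\|f\|$ and $\|M_rf\|_\beta=\gamma^{1/L}\|f\|_\beta$. Both factors are at most $\kappa$, and both bounds pass to the quotient.

The function $\zeta_r$ vanishes at $0$ and $1$ and has total variation $2/H$. Thus $\sup|\zeta_r|\le1/H$ and $|\hat\zeta_r(t)|\le(2/H)\min\{1,1/|t|\}$. Integrating gives $\|\zeta_r\|_\beta^2\le CL/H^2$.

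(c) The sum is the trace of the form $\|\cdot\|^2$ relative to $|\cdot|^2$. Its largest eigenvalue is at most $2$. On the codimension-$j$ subspace $\{\Pi_jw=0\}$, part (a) applied to a minimal lift gives $\|w\|\le2j^{-\beta}|w|$. By the min–max principle, the $(j+1)$th eigenvalue is at most $4j^{-2\beta}\le4e^2/j$. Sum over $j<K\le e^L$. ∎

## B Local TD Learning

### B.1 Proof of Lemma 2

The projected Bellman map regresses $\zeta_r+M_r\phi'^\top\Theta$ on $\phi$. Regression is an orthogonal projection for every Hilbert norm on the responses. Also, $\phi'$ has the same law as $\phi$. The map is therefore a $\sqrt\gamma$-contraction in $(\mathbb E\|\phi^\top\Theta\|^2)^{1/2}$ and a $\kappa$-contraction in $(\mathbb E\|\phi^\top\Theta\|_\beta^2)^{1/2}$.

Let $z_0=C\sqrt L/H$ be the bound on $\|\zeta_r\|_\beta$. The unique fixed point has norm at most $H^{-1}/(1-\sqrt\gamma)\le2$ in the first sense. It has norm at most $z_0/(1-\kappa)\le CL^{3/2}$ in the second. Hence $\|\Theta^\star\|_\beta\le C\sqrt{dL^3}$ and $|\delta^\star|\le z_0+2|W^\star|\le C\sqrt{dL^3}$.

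Applying $\Pi_K$ to (3.1) gives $\mathbb E[\phi\otimes\delta^\star]=0$. Put $w^2=\mathbb E|\phi^\top W^\star|^2$. Pythagoras and Cauchy–Schwarz give
$$\mathbb E|\delta^\star|^2\le(z_0+\kappa w)^2-w^2\le\frac{z_0^2}{1-\kappa^2}\le\frac{CL^2}H .$$
All the claims follow for $C_1$ large. ∎

### B.2 Proof of Lemma 3

Condition on the current error $e$ and put $U=|e|^2+a^2$. Let $\delta_e=\bar M_r\phi'^\top e-\phi^\top e$ and $\delta=\delta_e+\delta^\star$. Write $D=\mathbb E|\delta_e|^2$ and $\sigma^2=\mathbb E|\delta^\star|^2$. Stationarity gives
$$2\mathbb E\langle\phi^\top e,\delta_e\rangle=\mathbb E|\bar M_r\phi'^\top e|^2-\mathbb E|\phi^\top e|^2-D\le-\frac\nu\alpha|e|^2-D. \tag{B.1}$$

The increment of $U$ is $X=2\alpha\langle\phi^\top e,\delta\rangle+\alpha^2\|\phi\|_2^2|\delta|^2$. By (B.1) and Lemma 2,
$$\mathbb EX\le-\nu|e|^2-\alpha D+2\alpha^2(D+\sigma^2).$$
Next, $\alpha|\delta|\le2\alpha|e|+\alpha\varrho\le3\alpha_0\sqrt U$. It follows that
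$$|X|\le3\alpha|\delta|\sqrt U\le U/p,\qquad \mathbb EX^2\le18\alpha^2U(D+\sigma^2).$$
Since $(1+s)^p\le1+ps+p^2s^2$ for $|s|\le1/p$,
$$\mathbb E(U+X)^p\le U^p+pU^{p-1}\big[-\nu|e|^2-\alpha D+20p\alpha^2(D+\sigma^2)\big].$$

Now $20p\alpha^2\le\alpha$ and $20p\alpha^2\sigma^2\le\nu a^2$. So the bracket is at most $-\nu(U-2a^2)$. Convexity gives $pU^{p-1}(U-2a^2)\ge U^p-(2a^2)^p$. Therefore
$$\mathbb E(U+X)^p\le(1-\nu)U^p+\nu(2a^2)^p,$$
and iteration proves (5.2).

The mean map is $Qe=e+\alpha\mathbb E[\phi\otimes\delta_e]$. By Lemma 1(b), (B.1) also holds in the $L^2$ norm. Jensen's inequality and $\alpha\le1$ then give $\|Qe\|^2\le(1-\nu)\|e\|^2$. ∎

We record one consequence. Start at zero and run $t\in[n_0,e^p]$ steps with $\alpha=\alpha_0n_0/t$. Then $\nu t=p^2$, so (5.2) and Markov's inequality give
$$(\mathbb E|e_t|^{2p})^{1/p}\le\frac{4\varrho^2n_0}t,\qquad \mathbb P\Big(|e_t|>4\varrho\sqrt{n_0/t}\Big)\le e^{-p}. \tag{B.2}$$

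## C Upper Bounds

The final projection does not increase the $L^2$ distance to $W^\star$, and it bounds both losses by a constant. Events of probability $CNe^{-p}$ thus contribute at most $C/(Nn)$. This is absorbed in every claimed bound. By Lemmas 1 and 2,
$$\mathcal L_{\rm val}\le\frac\chi d\|\widehat\Theta-W^\star\|^2,\qquad \mathcal L_{\rm dist}\le\frac\chi d\|\widehat\Theta-W^\star\|^2+\frac{CL^3}K. \tag{C.1}$$

### C.1 Proof of Proposition 1

If $K=0$, the claim follows from $\mathcal L_{\rm dist}(0)\le4$. Otherwise $M\ge N/(2R)$.

Consider an auxiliary process whose server iterate is $M^{-1}\sum_iW_i+g$. Here the $W_i$ are unclipped, while $g$ is still the randomizer noise for the clipped vectors. This process agrees with the algorithm until clipping first occurs.

*Clipping is unlikely.* For a random error $e$, put $u(e)=(\mathbb E(|e|^2+a^2)^p)^{1/p}$. Initially $u\le2\varrho^2$. By (5.2), local training turns $u$ into at most $\max\{u,2\varrho^2\}$. By convexity, averaging over clients does not increase it.

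For the noise we use the inequality of Rio (2009). For $q\ge2$ and $\mathbb E[g\mid X]=0$, it states that
$$\|X+g\|_{L^q(\mathbb P)}^2\le\|X\|_{L^q(\mathbb P)}^2+(q-1)\|g\|_{L^q(\mathbb P)}^2 .$$
It extends from scalars to Euclidean vectors by pairing them with an independent Gaussian vector. Take $q=2p$ and $X=(e,a)$. By (5.1), one round of noise increases $u$ by at most
$$Cp^2\varrho^2dK/(M\varepsilon^2)\le\varrho^2/R$$
when $c_1$ is small.

Thus $u\le3\varrho^2$ for every local output. By Markov's inequality, all clients have $|W_i-W^\star|\le3\varrho$ except with probability $Ne^{-p}$. On this event no clipping occurs.

*Cramér error.* The auxiliary server errors satisfy $e^{k+1}=Q^ne^k+s_k+g_k$, where $s_k$ and $g_k$ are successive martingale differences. The term $s_k$ averages $M$ conditionally independent centered local outputs, so $\mathbb E\|s_k\|^2\le6\varrho^2/M$. Also $\nu nR\ge p^2$. Orthogonality, Lemma 3 and (5.1) give
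$$\mathbb E\|e^R\|^2\le2e^{-p^2}\varrho^2+\frac{CR\varrho^2dL}{M\varepsilon^2}\le\frac{Cd^2L^4R^2}B .$$
Insert this and $1/K\le CdL^2R^2/B$ into (C.1). ∎

### C.2 Proof of Proposition 2

*Step 1: recentering.* Suppose that
$$\log|\mathcal N|+p\le c_2B/L \tag{C.2}$$
for a small $c_2$. By (B.2), we may assume that $|W_i-W^\star|\le4\varrho\sqrt y$ for all clients. Let $A^\circ$ be a point of $\mathcal N$ nearest to $W^\star$.

We show by induction that $|A_j-W^\star|\le\rho_j-\bar\rho$. This holds for $j=0$. If it holds at $j$, no clipping occurs in that round. The output $O$ of the round then satisfies $|O-g-A^\circ|\le\bar\rho$. By (4.3), (C.2) and a union bound, except with probability $e^{-p}$,
$$\langle g,A-A^\circ\rangle\le\tfrac14\rho_j|A-A^\circ|\qquad\text{for all }A\in\mathcal N .$$
The nearest-point rule gives $|A_{j+1}-A^\circ|^2\le2\langle O-A^\circ,A_{j+1}-A^\circ\rangle$. Hence
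$$|A_{j+1}-W^\star|\le3\bar\rho+\rho_j/2=\rho_{j+1}-\bar\rho .$$

The last round is therefore unclipped. Its radius satisfies $\rho_L\le9\bar\rho$, because $2^{-L}\le\sqrt y$. In $L^2$, the unclipped average has squared bias at most $2e^{-p^2}\varrho^2$ and variance at most $8y\varrho^2/M$. Adding the noise bound (5.1) gives
$$\frac\chi d\,\mathbb E\|\widehat\Theta-W^\star\|^2\le CL^5\,\frac dB\,(y+y'). \tag{C.3}$$

*Step 2: values.* Take $K=1$ and $y'=y$. Let $\mathcal N$ be a minimal $\varrho\sqrt y$-net of the $d$-dimensional ball of radius $\varrho$. Then $\log|\mathcal N|\le dL$, so (C.2) holds for $C_2$ large. Equations (C.1) and (C.3) give the value bound.

*Step 3: distributions.* Take $K=Nn$ and $m=\lfloor c_3B/(dL^2)\rfloor$, with $c_3$ small. If $m<n_0$, Proposition 1 already gives the claim. Assume $m\ge n_0$.

Consider the grid of mesh $\iota=ce^{-5L}$ for rewards and for features in the unit ball. Let $\mathcal N$ contain the outputs of $m$ steps of (4.2) on all sequences of grid-valued transitions, started at zero with $\alpha=\alpha_0n_0/m$. Then $\log|\mathcal N|\le CmdL$, so (C.2) holds.

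Given any instance, round $\phi$, $\phi'$ and $r$ coordinatewise toward zero on this grid. The two rounded feature vectors still have equal laws, and their second moment is at least $I/(2\chi d)$. So (B.2) applies to the rounded instance. In particular, some point of $\mathcal N$ lies within $4\varrho\sqrt{n_0/m}$ of its fixed point $\widetilde W^\star$.

It remains to compare the two fixed points. Both $\bar M_r$ and $\bar\zeta_r$ are polynomials in $r$ of degree at most $K$. By Markov's polynomial inequality, they are Lipschitz with constants $2K^2$ and $2K^2z_0$. The rounded mean TD direction at $W^\star$ thus has norm at most $C\iota(\sqrt d+K^2)\varrho$. By (B.1), the inverse of the rounded mean operator has norm at most $CdHL$. Therefore
$$|\widetilde W^\star-W^\star|\le CdHL\,\iota(\sqrt d+K^2)\varrho\le e^{-L}\varrho .$$
So $\mathcal N$ is a valid input with $y'=n_0/m$. Equations (C.1) and (C.3) finish the proof, since $1/K\le dy/B$. ∎

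## D Lower Bounds

### D.1 Information in a Private Transcript

Under $\varepsilon$-privacy, replacing one dataset changes the transcript law by at most $\varepsilon^2$ in Rényi divergence of order two (Bun & Steinke, 2016). We use only this property, so the lower bounds also cover $(\varepsilon^2/2)$-zero-concentrated privacy. It bounds the KL divergence by $\varepsilon^2$ and the chi-square divergence by $2\varepsilon^2$.

**Lemma 4.**

*(a) The transcript laws for any two tuples of datasets have KL divergence at most $B$.*

*(b) Let the datasets be i.i.d. from a smooth parametric family on a finite set. Suppose the score of one dataset has covariance at most $J\cdot I$ and is nonzero with probability at most $\pi_0$. Then the Fisher information of the transcript has trace at most $2J\pi_0B$.*

*Proof.* (a) The log-likelihood ratio is $\sum_i\log\big(q_i(Y,X_i)/q_i(Y,X_i')\big)$. The mean of the $i$th term is the KL divergence for replacing only $X_i$. It is therefore at most $\varepsilon^2$.

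(b) Let $T_i=T(X_i)$ be the score of $X_i$. The transcript has score $\sum_i\mathbb E[T_i\mid Y]$. By the factorization, the datasets remain independent given $Y$. Hence, for $i\ne j$,
$$\mathbb E\big\langle\mathbb E[T_i\mid Y],\mathbb E[T_j\mid Y]\big\rangle=\mathbb E\langle T_i,T_j\rangle=0 .$$

Let $\Lambda(X_i,\cdot)$ be the density of the law of $Y$ given $X_i$ relative to the law of $Y$. Let $X$ be an independent copy of $X_i$. Then $\mathbb E[T_i\mid Y]=\mathbb E_X[T(X)(\Lambda(X,Y)-1)]$. Cauchy–Schwarz in each direction gives
$$\|\mathbb E[T_i\mid Y]\|_2^2\le J\,\mathbb E_X\big[\mathbf 1\{T(X)\ne0\}(\Lambda(X,Y)-1)^2\big].$$
For each fixed $X$, joint convexity of the chi-square divergence gives $\mathbb E_Y(\Lambda(X,Y)-1)^2\le2\varepsilon^2$. Take expectations and sum over $i$. ∎

### D.2 Proof of Proposition 3

We place all the information in transitions of total probability about $1/(dH)$. Misspecification lets their TD errors be as large as $\sqrt d$.

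*The instances.* Put $m=d-1$ and $q=1/(8mH)$. The states are $o$, $*$ and the points $\sigma\in\{\pm1\}^m$, with features
$$\phi(o)=(m^{-1/2},0),\qquad \phi(*)=(1,0),\qquad \phi(\sigma)=(0,\sigma/\sqrt m).$$
For $\tau\in[-\frac12,\frac12]^m$, let $P_\tau$ be the product law on $\{\pm1\}^m$ with mean $\tau$. A transition has the following law.

| Probability | Transition | Reward |
|---|---|---|
| $1/2$ | $o\to o$ | $1$ |
| $1/2-2q$ | $\sigma\to\sigma$, with $\sigma$ uniform | $1/2$ |
| $q$ | $\sigma\to *$, with $\sigma\sim P_\tau$ | $1/2$ |
| $q$ | $*\to\sigma$, with $\sigma\sim P_\tau$ | $1/2$ |

The two state marginals agree, so this defines a stationary Markov reward process. Direct computation gives $I/(4d)\preceq\Sigma\preceq I/d$.

*The value determines $\tau$.* Write $v^\star=(\sqrt m\,w,\theta)$. Put
$$S_\tau=\mathbb E_{P_\tau}\sigma\sigma^\top=I-\operatorname{diag}(\tau_j^2)+\tau\tau^\top,\qquad D_\tau=(\tfrac12-2q)I+\frac{S_\tau}{8m}.$$
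Then $I/4\preceq D_\tau\preceq I$, and (3.2) becomes
$$D_\tau\theta=\frac{\gamma w}8\tau,\qquad \frac{5w}8-\frac{\gamma\tau^\top\theta}{8m}=\frac14 .$$
Since $0\le\tau^\top D_\tau^{-1}\tau\le m$, we get $w\in[2/5,1/2]$ and $\|\theta\|_2\le\gamma w\sqrt m/4$.

For a second parameter $\tau'$ with solution $(w',\theta')$,
$$\frac{\gamma w}8(\tau-\tau')=(D_\tau-D_{\tau'})\theta+D_{\tau'}(\theta-\theta')-\frac{\gamma(w-w')}8\tau' .$$
We have $\|S_\tau-S_{\tau'}\|_{\rm op}\le2\sqrt m\|\tau-\tau'\|_2$. So the first term on the right has norm at most $\gamma w\|\tau-\tau'\|_2/16$. Absorbing it on the left gives
$$\|\tau-\tau'\|_2\le C\|v^\star(\tau)-v^\star(\tau')\|_2 .$$
Minimum-distance decoding thus turns any $\hat v$ into an estimate $\hat\tau$ with $\|\hat\tau-\tau\|_2^2\le Cd\,\mathcal L_{\rm val}(\hat v)$.

*Information bound.* Only transitions involving $*$ have a nonzero score. On those, its coordinates are $(\sigma_j-\tau_j)/(1-\tau_j^2)$. Lemma 4(b) applies with $J=8nq/3$ and $\pi_0=\min\{1,2nq\}$. The trace of the transcript's Fisher information is therefore at most $\mathcal I=CB/(x+x^2)$.

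Use the prior density $\prod_j2\cos^2(\pi\tau_j)$. The van Trees inequality (Gill & Levit, 1995) gives
$$\mathbb E\|\hat\tau-\tau\|_2^2\ge\frac{m^2}{\mathcal I+4\pi^2m}.$$
Dividing by $Cd$ proves the claim. ∎

### D.3 Proof of Proposition 4

*A packing.* Put $m=d-2$ and $k=\lceil C_3B/d\rceil$, with $C_3$ large. At least half of all $V\in\{\pm1\}^{m\times k}$ satisfy $\|V\|_{\rm op}^2\le C(d+k)$ (Vershynin, 2018, Theorem 4.4.5). By Hoeffding's inequality, a Hamming ball of radius $mk/4$ has measure at most $e^{-mk/8}$. Greedy selection thus gives at least $\frac12e^{mk/8}$ such matrices at pairwise Hamming distance at least $mk/4$.

Rescale the columns of each matrix to
$$a_j=c\sqrt{\frac k{d(d+k)}}\;V_j .$$
For small $c$, we have $\|a_j\|_2^2\le1/2$ and $k^{-1}\sum_ja_ja_j^\top\preceq I/(2d)$.

*The instances.* Define a law $\lambda_V$ of pairs $(u,r)\in\mathbb R^m\times[0,1]$ as follows.

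- With probability $1/2$, draw $j$ uniformly. Then choose $\big(a_j,\frac{j-1}k\big)$ or $\big(-a_j,\frac{j-1/2}k\big)$ with equal probability.
- Otherwise set $r=0$ and draw a symmetric $u$ with second moment $I/(2d)-k^{-1}\sum_ja_ja_j^\top$. This matrix has trace at most $1/2$, so its scaled eigenvectors provide such a law with $\|u\|_2^2\le1/2$.

Under $\lambda_V$ we have $\mathbb Eu=0$ and $\mathbb Euu^\top=I/(4d)$. The law of $r$ does not depend on $V$.

The states are these pairs and one more state $o$. Their features are $\phi(o)=(d^{-1/2},0,0)$ and $\phi(u,r)=(0,d^{-1/2},u)$. Put
$$T=\lceil H\log(200kH)\rceil,\qquad q=\frac1{10T}.$$
With probability $1-q$, every state stays put and pays zero. Otherwise $(u,r)$ pays $r$ and moves to $o$, while $o$ pays zero and moves to a draw from $\lambda_V$. The law $\frac12\delta_o+\frac12\lambda_V$ is invariant. For every $V$, we have $\Sigma=\operatorname{diag}\big(\frac1{2d},\frac1{2d},\frac1{8d}I\big)$.

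*The fixed points.* Because $\mathbb Eu=0$, the first two coordinates of (3.1) are the exact Bellman equations of a two-state process that does not depend on $V$. Let $G_o$ be its return from $o$. The other $m$ coordinates $\Theta_V$ satisfy
$$\big(I-(1-q)M_0\big)\Theta_V=4dq\,\mathbb E\,h_V(\cdot-\gamma G_o), \tag{D.1}$$
where
$$h_V(z)=\mathbb E_{\lambda_V}\big[u\mathbf 1\{r/H\le z\}\big]=\sum_j\frac{a_j}{4k}\mathbf 1_{I_j}(z).$$
The intervals $I_j$ have length $\ell=1/(2kH)$ and are separated by gaps of length $\ell$.

*Separation.* Let $h=h_V-h_{V'}$ for distinct members of the packing. With probability at least $0.9$, the first $T$ rewards from $o$ vanish. On this event $G_o\le\gamma^T\le\ell/100$. A shift of this size changes $h$ by at most $\|h\|/\sqrt{50}$, and any shift changes it by at most $2\|h\|$. Hence
$$\|\mathbb E\,h(\cdot-\gamma G_o)\|\ge\tfrac12\|h\|. \tag{D.2}$$
The operator on the left of (D.1) has norm at most $2$, so $\|\Theta_V-\Theta_{V'}\|\ge dq\|h\|$. The Hamming separation gives $\|h\|^2\ge c/(Hk(d+k))$. The squared Cramér separation is therefore at least
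$$\frac{cq^2d}{Hk(d+k)}\ge\frac{c'}{H^3\log^2(BH)}\min\Big\{\frac dB,\frac{d^3}{B^2}\Big\}.$$

By Lemma 4(a) and convexity, the transcript has mutual information at most $B$ with a uniform member of the packing. For $C_3$ large, Fano's inequality shows that every test errs with probability at least $1/2$. The minimax risk is then at least one eighth of the squared separation.

*Tabular instances.* Take $d$ absorbing states with one-hot features and uniform $\mu$, and use the packing with $m=d$. State $s$ pays zero with probability $1-q$. Otherwise it draws $j$ uniformly and pays $(j-1)/k$ or $(j-\frac12)/k$, according to $V_{sj}$.

Let $F,F'$ be its return distribution functions under $V,V'$, and let $\mathcal T,\mathcal T'$ be the corresponding Bellman operators. Since $\mathcal T$ is a contraction,
$$2\|F-F'\|\ge\|(\mathcal T-\mathcal T')F'\|=q\,\|\mathbb E\,h_s(\cdot-\gamma G')\|,\qquad G'\sim F' .$$
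Here $h_s$ equals $\pm1/k$ on those $I_j$ with $V_{sj}\ne V'_{sj}$, and it vanishes elsewhere. The proof of (D.2) applies to $h_s$ and $G'$. The average of $\|h_s\|^2$ over states is at least $1/(8Hk^2)$. The squared separation is thus at least $cq^2/(Hk^2)$, and Fano's inequality gives the tabular bound. ∎
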